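\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Rema}{Remark}[section]
\newtheorem{Nota}{Notation}[section]
\newtheorem{Main}{Theorem}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Ran}{Ran}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Null controllability of the spherical Grushin equation before the Agmon time, for randomly perturbed measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
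\maketitle

\begin{abstract}
For the round measure, the parabolic Grushin equation on $\Sp$ is not null controllable from latitudes beyond $\pm a$ before the Agmon time $\log(1/\cos a)$. We keep the almost-Riemannian structure and ask what remains of this bound when the measure changes. If the density is smooth and its logarithm is analytic in the longitude in a strip of half-width $\rho$, in a weighted Fourier norm, then the minimal time is at least $\min\{\rho,\log(1/\cos a)\}$.

Our main result is that the term $\rho$ is attained. We multiply the round measure by $|e^{F(x_1+ix_2)}|^2$, where $F$ is a small random power series with an explicit law and radius of convergence $e^\rho\ge1$. Almost surely, the minimal time equals $\rho$ for every nonempty open subset of the polar caps $\{x_1^2+x_2^2<e^{-2\rho}\}$. So every positive number up to the Agmon time is the minimal time for some real analytic measure arbitrarily close to the round one. For $\rho=0$ we obtain smooth measures for which the equation is null controllable in every positive time from every nonempty open set.

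The proof shows that the perturbation transfers a small part of each equatorial mode to waves of low longitudinal frequency. We quantify this on short spectral windows, using the arithmetic of the spectrum, and deduce a weighted spectral inequality.
\end{abstract}

\tableofcontents

\section{Introduction}

A positive minimal time is the best known feature of the control theory of Grushin-type parabolic equations. The heat equation can be driven to zero as fast as one wishes \cite{LR}. The Grushin equation, controlled away from its degeneracy, cannot \cite{BCG}. In the formulas recalled below, the waiting time is an Agmon distance, which depends only on the principal symbol.

A sub-Laplacian, however, is defined by a metric and a measure. A smooth change of measure only affects lower order terms, so one may expect it to leave the waiting time unchanged. We show on the Grushin sphere that this is false, even for analytic measures. We first review the results with which ours should be compared.

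\subsection{The parabolic spherical Grushin equation}

For $\partial_t-\partial_x^2-x^2\partial_y^2$ on a rectangle, with control on a vertical strip at distance $a$ from $\{x=0\}$, Beauchard, Cannarsa and Guglielmi \cite{BCG} proved $T_{\min}\ge a^2/2$. Exact times were obtained in \cite{BMM,BDE}, and other control regions were studied in \cite{Koenig,DK,DKR}.

On $\Sp\subset\RR^3$, let $x$ be the latitude, $y$ the longitude and $d\mu=\cos x\,dx\,dy$. Set
\[
X=-x_3\partial_{x_2}+x_2\partial_{x_3},\qquad Y=-x_3\partial_{x_1}+x_1\partial_{x_3}.
\]
These fields generate an almost-Riemannian structure which degenerates on the equator. Its sub-Laplacian with respect to $\mu$ is
\[
\cL=X^2+Y^2=\frac1{\cos x}\partial_x(\cos x\,\partial_x)+\tan^2x\,\partial_y^2 .
\]
Our starting point is the following theorem of Tamekue.

\begin{Theo}[\cite{Tamekue}]\label{thm:source}
Let $0<a<b<\pi/2$ and $\omega_{a,b}=\{a<|x|<b\}$. The minimal time of null controllability of $\partial_tf-\cL f=u\mathbf 1_{\omega_{a,b}}$ is finite and at least $\log(1/\cos a)$.
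\end{Theo}

This bound is now known to be an equality; see \cite[Section 2.3]{BHT} and the reference given there. Vanlaere \cite{V1} extended Agmon lower bounds to surfaces on which the metric and the density are locally separated.

The closest work to ours is by Boulard, Hayat and Tr\'elat \cite{BHT}. They allow a non-separated structure and density, both analytic near the singular circle. They prove that the minimal time is positive unless the circle lies in the closure of the control region \cite[Corollary 1.3]{BHT}. When the uncontrolled collar around the circle is thin enough, they compute the minimal time, and their formula does not involve the density \cite[Theorem A]{BHT}. On the sphere, for each analytic density and each $b$, it gives $\log(1/\cos a)$ for all sufficiently small $a$.

A dependence of the minimal time on the measure is conjectured in \cite[Section 1.3]{V2}. The evidence there comes from measures that blow up on the singular set and change the rate of dissipation. Our measures are smooth and positive, and move each eigenvalue by a bounded amount.

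\subsection{Setting, main results and strategy of proofs}

For $h\in C^\infty(\Sp;\RR)$, the sub-Laplacian of the measure $\mu_h=e^{2h}\mu$ is
\[
\cL_h=\operatorname{div}_{\mu_h}\circ\nabla_{\rm sR}=\cL+2(Xh)X+2(Yh)Y .
\]
It is essentially self-adjoint on $C^\infty(\Sp)$ and nonpositive in $L^2(\mu_h)$. Given a nonempty open set $\omega$, we consider
\begin{equation}\label{eq:control}
\partial_tf-\cL_hf=u\mathbf 1_\omega\quad\text{in }(0,T)\times\Sp,\qquad f|_{t=0}=f_0 .
\end{equation}
The system is \emph{null controllable} in time $T$ if every $f_0\in L^2$ admits a control $u\in L^2((0,T)\times\omega)$ with $f(T)=0$. We write $T_{\min}(h,\omega)$ for the infimum of such times.

For $\rho\ge0$ we set
\[
z=x_1+ix_2=e^{iy}\cos x,\qquad A=\log(1/\cos x),\qquad \Omega_\rho=\{A>\rho\}=\{|z|<e^{-\rho}\}.
\]
Thus $A$ is the Agmon distance to the equator, and $\Omega_\rho$ consists of two polar caps. For $u=\sum_n u_n(x)e^{iny}$, we measure analyticity in the longitude by
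\[
|u|_\rho=\sum_{n\in\mathbb Z}e^{\rho|n|}\sup_x|u_n(x)|,\qquad N_\rho(h)=|Xh|_\rho+|Yh|_\rho+|\cL h|_\rho .
\]
The lower bound of Theorem \ref{thm:source} survives in the following form.

\begin{Main}\label{thm:lower}
Let $\rho\ge0$, let $h\in C^\infty(\Sp;\RR)$ satisfy $N_\rho(h)<\infty$, and let $\omega$ be a nonempty open set. Then
\[
T_{\min}(h,\omega)\ge\min\{\rho,\ \inf\nolimits_\omega A\}.
\]
If $0<\rho<\inf_\omega A$, then \eqref{eq:control} is not null controllable in time $\rho$.
\end{Main}

The term $\rho$ looks like a defect of the proof. Our main result is that it is the true minimal time for random perturbations of the measure. Fix $\varepsilon>0$ and put $\varepsilon_r=\varepsilon\exp(-r^{1/300})$. Let $(\xi_r)_{r\ge1}$ be independent, with $\xi_r$ uniformly distributed on the square $[-\varepsilon_r,\varepsilon_r]^2\subset\CC$. Define
\begin{equation}\label{eq:random}
\Theta(\xi)=\Re\sum_{r\ge1}\xi_r\,e^{-\rho r}\,\frac{z^r}{r}.
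\end{equation}
This function is smooth on $\Sp$, and real analytic if $\rho>0$. It tends to $0$ in $C^\infty(\Sp)$ as $\varepsilon\to0$, uniformly in $\xi$.

\begin{Main}\label{thm:main}
Let $\rho\ge0$, $\varepsilon>0$ and $h_0\in C^\infty(\Sp;\RR)$ satisfy
\begin{equation}\label{eq:small}
N_\rho(h_0)+5\sum_{r\ge1}\varepsilon_r\le\frac14,
\end{equation}
and let $h=h_0+\Theta(\xi)$. With probability one, the following holds for all nonempty open sets $\omega\subset\Sp$ simultaneously.
\begin{enumerate}
\item If $\omega$ meets $\Omega_\rho$, then \eqref{eq:control} is null controllable in every time $T>\rho$.
\item If $\omega\subset\Omega_\rho$, then $T_{\min}(h,\omega)=\rho$.
\end{enumerate}
\end{Main}

Taking $h_0=0$ and $\varepsilon$ small gives the following consequences.

\begin{Cor}\label{cor}
Let $\mathcal U$ be a neighbourhood of $0$ in $C^\infty(\Sp;\RR)$.
\begin{enumerate}
\item For $0<a<b<\pi/2$ and every $\rho\in(0,\log(1/\cos a)]$, there is a real analytic $h\in\mathcal U$ with $T_{\min}(h,\omega_{a,b})=\rho$.
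\item There is $h\in\mathcal U$ such that \eqref{eq:control} is null controllable from every nonempty open set in every time $T>0$.
\end{enumerate}
\end{Cor}

So the lower bound of Theorem \ref{thm:source} does not extend to all analytic measures, and no positive lower bound extends to all smooth ones. The first assertion also shows that the thin collar assumption in \cite[Theorem A]{BHT} is needed, and that the admissible width must depend on the density. The second shows that \cite[Corollary 1.3]{BHT} fails for smooth densities, even when the structure is analytic.

\begin{Rema}
Suppose that $\overline\omega$ misses a closed meridian, as a small disc away from the poles does. Then $T_{\min}(0,\omega)=\infty$, by Koenig's argument \cite{Koenig}. Indeed $P(e^{-t}z)$ solves the free equation for each polynomial $P$. By Runge's theorem we can let $P(\zeta)\to1/\zeta$ locally uniformly off the ray corresponding to the meridian, and this violates \eqref{eq:obs} below. For such discs in $\Omega_\rho$, the perturbation in Theorem \ref{thm:main} thus lowers the minimal time from $\infty$ to $\rho$.
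\end{Rema}

We now describe the proofs. Multiplication by $e^h$ is unitary from $L^2(\mu_h)$ to $L^2(\mu)$, and transforms $-\cL_h$ into
\begin{equation}\label{eq:H}
H=H_0+V\ge0,\qquad H_0=-\cL,\qquad V=V_h=\cL h+(Xh)^2+(Yh)^2 .
\end{equation}
We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the norms of $L^2(\Sp,\mu)$ and $L^2(\omega,\mu)$. By duality \cite[Theorem 2.44]{Coron}, null controllability in time $T$ is equivalent to
\begin{equation}\label{eq:obs}
\|e^{-TH}g_0\|^2\le C\int_0^T\|e^{-tH}g_0\|_\omega^2\,dt\qquad\text{for all }g_0\in L^2 .
\end{equation}

For $h=0$, the obstruction to \eqref{eq:obs} is the mode $z^n$. It decays like $e^{-nt}$ and has size about $e^{-nA(a)}$ at latitude $a$. The coefficients of index close to $n$ in \eqref{eq:random} couple this mode, with strength about $e^{-\rho n}$, to waves of low longitudinal frequency. These waves reach any latitude without exponential loss.

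The difficulty is that the contributions of different modes may cancel. There are of order $\lambda\log\lambda$ eigenvalues below $\lambda$, while only $O(\sqrt\lambda)$ longitudinal frequencies reach a given crown. We proceed in three steps.
\begin{enumerate}
\item We restrict to a spectral window of length about $\lambda^{1/50}$. By the divisor bound it contains so few eigenvalues that cancellation is very unlikely.
\item We combine the windows into a spectral inequality for the norm $\|e^{-\rho|D_y|}g\|$, where $D_y=-i\partial_y$. Its constant is subexponential in the eigenvalue.
\item We observe this weak norm in an arbitrarily short time. A further time $\rho$ converts it into the $L^2$ norm.
\end{enumerate}

\subsection{Comments and open questions}

Several of our tools come from earlier work. The trade between control time and analyticity in $y$ appears, for initial data, in \cite{BMM}. Theorem \ref{thm:lower} uses the test functions of \cite{Tamekue} and an Agmon-type energy estimate. An exponentially weighted energy estimate under tangential analyticity is used at higher step in \cite{BHT}.

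Generic properties of eigenfunctions are classically obtained by transversality \cite{Uhlenbeck}. Our quantitative substitute is the net and small ball argument for tall random matrices, as in \cite{LPRT}. Deducing parabolic observability from spectrally localized estimates is in the spirit of \cite{DM}. The last step is the Lebeau--Robbiano method \cite{LR} in Miller's form \cite{Miller}.

Theorem \ref{thm:main} concerns measures close to the round one, and it exhibits no explicit measure. We do not know whether \eqref{eq:small} can be removed. We prove no upper bound when $\omega$ misses $\Omega_\rho$. The numerical exponents have not been optimized, and it would be interesting to know whether the second assertion of Corollary \ref{cor} holds in every Gevrey class of order $s>1$. Finally, the proof uses that the eigenvalues of $H_0$ are integers of small multiplicity. It does not cover the Grushin equation on a rectangle.

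\subsection{Structure of the paper}

Section \ref{s:Fourier} contains the weighted estimates for the semigroup and the description of the spectrum. In Section \ref{s:1D} we study the one-dimensional equations and estimate the coupling between equatorial modes and low frequency waves. Section \ref{s:window} proves the estimate on spectral windows, and Section \ref{s:spectral} the spectral inequality. Theorems \ref{thm:lower} and \ref{thm:main} are proved in Section \ref{s:proof}.

\section{Fourier decomposition, weighted estimates and spectral clusters}\label{s:Fourier}

\subsection{Fourier decomposition}

The spherical harmonics
\[
W_{\ell,n}=(2\pi\cos x)^{-1/2}\,v_{\ell,|n|}(x)\,e^{iny},\qquad |n|\le\ell,
\]
form an orthonormal basis of eigenfunctions of $H_0$; see \cite{CCM,Tamekue}. Here $v_{\ell,|n|}$ is real, has norm one in $L^2(dx)$, and has the parity of $k=\ell-|n|$. The eigenvalue is
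\begin{equation}\label{eq:eig}
\lambda_{\ell,n}=\ell(\ell+1)-n^2=(2k+1)|n|+k(k+1)\ge|n| .
\end{equation}
We have $4\lambda_{\ell,n}+1=(2\ell+1-2n)(2\ell+1+2n)$. Hence the multiplicity $d_j$ of $j\in\NN=\{0,1,\dots\}$ is at most the number of divisors of $4j+1$, and
\begin{equation}\label{eq:div}
d_j\le C(1+j)^{1/200}.
\end{equation}

The norm $|\cdot|_\rho$ is submultiplicative and dominates the uniform norm. So $|V_h|_\rho<\infty$ if $N_\rho(h)<\infty$, and $|V_h|_\rho\le1/4$ if $N_\rho(h)\le1/4$. We also have
\begin{equation}\label{eq:zr}
\cL\bar z^r=-r\bar z^r,\qquad X\bar z=ix_3,\qquad Y\bar z=-x_3 .
\end{equation}
It follows that $N_\rho(\Theta(\xi))\le3\sum|\xi_r|$. Under \eqref{eq:small}, every realization of $h$ therefore satisfies $N_\rho(h)\le1/4$.

We write $g^{(n)}$ for the component of $g$ of longitudinal frequency $n$. For a function $\psi(x)$ with values in $[0,\rho]$, the operator $e^{-\psi|D_y|}$ multiplies $g^{(n)}$ by $e^{-\psi(x)|n|}$. Since $\psi\cdot(|n|-|m|)\le\rho|n-m|$, Young's convolution inequality at each latitude gives
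\begin{equation}\label{eq:Young}
\|e^{-\psi|D_y|}(ug)\|\le|u|_\rho\,\|e^{-\psi|D_y|}g\| .
\end{equation}

\begin{Nota}
We set $J=e^{-\rho|D_y|}$ and $\|g\|_*=\|Jg\|$. If $|u|_\rho<\infty$, we denote by $\wt u$ the unique bounded operator on $L^2$ with $\wt uJg=J(ug)$ for all $g$.
\end{Nota}

By \eqref{eq:Young}, $\|\wt u\|\le|u|_\rho$. The map $u\mapsto\wt u$ is multiplicative. The operator $\wt u$ commutes with multiplication by functions of $x$, and it preserves real functions when $u$ is real.

\subsection{Weighted estimates for the semigroup}

\begin{Lem}\label{lem:energy}
Assume $|V|_\rho<\infty$. Let $\rho'>\rho$, $T>0$ and $\varphi=\min\{\rho A/\rho',\rho\}$. There is $C>0$ such that, for all $g_0\in L^2$ and $0<t\le T$, the solution $g(t)=e^{-tH}g_0$ satisfies
\begin{gather}
\|g(t)\|_*\le C\|g_0\|_*,\qquad \|g(\rho)\|\le C\|g_0\|_*,\label{eq:en1}\\
\|g(t)\|_{\Omega_{\rho'}}\le C\|e^{-(\rho-\varphi)|D_y|}g_0\|,\label{eq:en2}\\
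\|g(t)\|_{\Omega_{\rho'}}\le Ce^{C/t}\|g_0\|_* .\label{eq:en3}
\end{gather}
\end{Lem}

\begin{proof}
By density we may take for $g_0$ a finite sum of eigenfunctions of $H$. These are smooth by hypoellipticity. Let $\psi(t,x)\in[0,\rho]$ be Lipschitz and put $G=e^{-\psi|D_y|}g$. Integration by parts in each Fourier component and \eqref{eq:Young} give
\begin{multline*}
\frac12\frac d{dt}\|G\|^2\le-\|\partial_xG\|^2-\|\tan x\,D_yG\|^2+\|(\partial_x\psi)D_yG\|^2\\
-\langle(\partial_t\psi)|D_y|G,G\rangle+|V|_\rho\|G\|^2 .
\end{multline*}
By \eqref{eq:eig}, $\|\partial_xG\|^2+\|\tan x\,D_yG\|^2\ge\langle|D_y|G,G\rangle$. So the choices $\psi=\rho$ and $\psi=\rho-t$, the latter for $t\le\rho$, give \eqref{eq:en1}.

Put $k=\rho/\rho'<1$. Then $|\varphi'|\le k|\tan x|$, and $\varphi=\rho$ on $\Omega_{\rho'}$. The choice $\psi=\rho-\varphi$ gives \eqref{eq:en2}.

Finally take $\psi=\rho-t\varphi/\tau$ for $0\le t\le\tau$. Since $\varphi\le A\le|\tan x|$, we have
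\[
-n^2\tan^2x+n^2(\partial_x\psi)^2-|n|\partial_t\psi\le-(1-k^2)n^2\tan^2x+\frac{|n\tan x|}\tau\le\frac1{4(1-k^2)\tau^2}.
\]
Gronwall's lemma gives \eqref{eq:en3} at time $\tau$.
\end{proof}

\subsection{Spectral clusters}

From here to the end of Section \ref{s:spectral} we assume $N_\rho(h)\le1/4$. The operator $\wt H=H_0+\wt V$, with domain $\operatorname D(H_0)$, satisfies $\wt HJ=JH$. It need not be self-adjoint. Its spectrum lies within distance $1/4$ of $\NN$, and a Neumann series shows that $R(\zeta)=(\zeta-\wt H)^{-1}$ satisfies
\begin{equation}\label{eq:res}
\|R(\zeta)\|\le\frac2{\operatorname{dist}(\zeta,\NN)}\qquad\text{if }\operatorname{dist}(\zeta,\NN)\ge\frac12 .
\end{equation}

Let $\Delta_j=\{|\zeta-j|\le1/2\}$. Let $P_j$ and $\wt P_j$ be the Riesz projectors of $H$ and $\wt H$ associated with $\partial\Delta_j$. Deforming $V$ linearly to $0$ shows that both have rank $d_j$. Moreover $\wt P_jJ=JP_j$ and $\|\wt P_j\|\le2$. For $\phi$ holomorphic near $\Delta_j$, Cauchy's formula and \eqref{eq:res} give
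\begin{equation}\label{eq:calc}
\|\phi(H)P_jg\|_*\le2\sup_{\Delta_j}|\phi|\ \|g\|_* .
\end{equation}

\begin{Lem}\label{lem:cos}
For $s\in\RR$ and $g\in\Ran P_j$, we have $\|\cos(s\sqrt H)g\|_*\le2e(1+s^2)^{d_j}\|g\|_*$.
\end{Lem}

\begin{proof}
Let $e_1,\dots,e_d\ge0$, with $d\le d_j$, be the distinct eigenvalues of $H$ in $\Delta_j$. Put $\phi(\zeta)=\cos(s\sqrt\zeta)$. Newton's interpolation formula gives
\[
\phi(H)g=\sum_{k=0}^{d-1}\phi[e_1,\dots,e_{k+1}]\prod_{i\le k}(H-e_i)g .
\]
Within distance $1$ of $[0,\infty)$ we have $|\Im\sqrt\zeta|\le1$, and so $|\cos\sqrt\zeta|\le e$. By Cauchy's estimates and scaling, $|\phi^{(k)}|\le e\,k!\,s^{2k}$ on $[0,\infty)$. Thus the $k$-th divided difference has modulus at most $es^{2k}$. By \eqref{eq:calc}, $\|\prod_{i\le k}(H-e_i)g\|_*\le2\|g\|_*$. Summing over $k$ proves the lemma.
\end{proof}

\section{The $1D$ equations and the coupling to low frequencies}\label{s:1D}

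\begin{Nota}
In Sections \ref{s:1D} and \ref{s:window} we fix a crown $K=\{a<x<b\}$ with $0<a<b<\pi/2$. The parameter $\lambda$ is a large integer, and
\[
L=\lfloor\lambda^{1/50}\rfloor,\qquad L'=\lfloor\lambda^{1/3}\rfloor,\qquad M=\lfloor\lambda^{9/20}\rfloor,\qquad c_0=\frac1{2\tan b}.
\]
In the lemmas of these two sections, the constants $c,C>0$ and the lower bound required on $\lambda$ depend only on $K$.
\end{Nota}

Let $n\ge1$. The function $(\cos x)^{-1/2}v(x)e^{iny}$ solves $H_0g=(E-\frac12)g$ away from the poles exactly when
\begin{equation}\label{eq:ode}
v''+(E-U)v=0,\qquad U=(n^2-\tfrac14)\tan^2x .
\end{equation}
For $E>0$ and a real solution $v$, define its amplitude $\alpha\ge0$ and the latitude $x_*\in(0,\pi/2)$ by
\[
\alpha^2=v(0)^2+v'(0)^2/E,\qquad U(x_*)=E/2 .
\]
Then $x_*\asymp\min\{1,\sqrt E/n\}$. If $n\le c_0\sqrt\lambda$ and $E\ge\lambda/2$, then $x_*\ge b$.

\begin{Lem}\label{lem:ode}
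Let $v$ be a real solution of \eqref{eq:ode} which, near $-\pi/2$, is $(\cos x)^{n+1/2}$ times a smooth function. Put $\mathcal E=v'^2+(E-U)v^2$. Then
\begin{equation}\label{eq:ode1}
\tfrac12E\alpha^2\le\mathcal E\le E\alpha^2\ \text{ and }\ v^2\le2\alpha^2\ \text{ on }[-x_*,x_*],\qquad \int_{-\pi/2}^0v^2\,dx\le4\alpha^2x_* .
\end{equation}
If $v=v_{\ell,n}$ and $E=\lambda_{\ell,n}+\frac12$, then moreover
\begin{equation}\label{eq:ode2}
\tfrac18\le\alpha^2x_*\le2,\qquad v^2\le C\alpha^2(1+n\tan^2x)\ \text{ on }(-\pi/2,\pi/2).
\end{equation}
\end{Lem}

\begin{proof}
We have $\mathcal E'=-U'v^2$, and $(\mathcal E/(E-U))'=U'v'^2/(E-U)^2$ on $[-x_*,x_*]$. So $\mathcal E$ decreases and $\mathcal E/(E-U)$ increases as we move away from $0$. This gives the bounds on $[-x_*,x_*]$.

Since $\mathcal E$ vanishes at $-\pi/2$, we have $\int_{-\pi/2}^0|U'|v^2=E\alpha^2$. By convexity, $|U'|\ge E/(2x_*)$ for $|x|\ge x_*$. Hence $\int_{-\pi/2}^{-x_*}v^2\le2\alpha^2x_*$, and \eqref{eq:ode1} follows.

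Now let $v=v_{\ell,n}$. Parity and \eqref{eq:ode1} give $1\le8\alpha^2x_*$. From $\int(v'^2+Uv^2)=E$ we get
\[
E\alpha^2x_*\le\int_{-x_*}^{x_*}\mathcal E\le2E,\qquad \sup v^2\le2\sqrt E .
\]
For $|x|\ge x_*$ we have $n\tan^2x\ge E/(2n)$. Since $\alpha^2\ge cn/\sqrt E$, this gives $\alpha^2n\tan^2x\ge c\sqrt E$ there, which completes the proof of \eqref{eq:ode2}.
\end{proof}

\begin{Lem}\label{lem:visible}
If $|n|\le c_0\sqrt\lambda$ and $|\lambda_{\ell,n}-\lambda|\le\sqrt\lambda/2$, then $\|W_{\ell,n}\|_K\ge c$.
\end{Lem}

\begin{proof}
For $n\neq0$ we have $x_*\ge b$, and so $\alpha\asymp1$. The identity $(vv')'=\mathcal E-2(E-U)v^2$ and \eqref{eq:ode1} give
\[
2E\int_a^bv^2\ge\int_a^b\mathcal E-[vv']_a^b\ge cE-C\sqrt E .
\]
For $n=0$, Laplace's asymptotic formula for Legendre polynomials gives, uniformly on $[a,b]$,
\[
\pm v_{\ell,0}(x)=\sqrt{2/\pi}\,\cos\big((\ell+\tfrac12)(\tfrac\pi2-x)-\tfrac\pi4\big)+o(1).\qedhere
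\]
\end{proof}

We next construct the waves that carry information from the equator to $K$. For an integer $m\in[M,2M]$, define $\nu=\nu_m>0$ by $\nu(\nu+1)=\lambda+m^2$. Let $\mathsf P_\nu^{-m}$ be the associated Legendre function of the first kind on $(-1,1)$. Then $\sqrt{\cos x}\,\mathsf P_\nu^{-m}(-\sin x)$ solves \eqref{eq:ode} with $n=m$ and $E=\lambda+\frac12$, and it satisfies the condition of Lemma \ref{lem:ode} at $-\pi/2$. Let $u_m$ be its positive multiple of amplitude $1$.

Fix a smooth function $\chi(x)\in[0,1]$, equal to $1$ for $x\le a$ and to $0$ for $x\ge b$. Set
\begin{gather*}
w_m=(2\pi\cos x)^{-1/2}\chi(x)u_m(x)e^{imy},\\
\cM_0=\{m:\ |u_m(0)|\ge\tfrac12\},\qquad \cM_1=\{m:\ |u_m'(0)|\ge\tfrac12(\lambda+\tfrac12)^{1/2}\},
\end{gather*}
where $m$ runs over the integers of $[M,2M]$.

\begin{Lem}\label{lem:channels}
The function $w_m$ is smooth on $\Sp$, the function $(H_0-\lambda)w_m$ vanishes outside $K$, and
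\[
\|w_m\|\le C,\qquad\|(H_0-\lambda)w_m\|\le C\sqrt\lambda,\qquad |u_m|\le\sqrt2\ \text{ on }[-b,b].
\]
Each of the sets $\cM_0$ and $\cM_1$ has at least $M/3$ elements.
\end{Lem}

\begin{proof}
Near the south pole, $w_m$ is $z^m$ times an analytic function of $x_3$. Near the north pole it vanishes. We have
\[
(H_0-\lambda)w_m=-(2\pi\cos x)^{-1/2}(2\chi'u_m'+\chi''u_m)e^{imy}.
\]
Since $2M\le c_0\sqrt\lambda$, the three bounds follow from \eqref{eq:ode1}.

By \cite[8.6.1 and 8.6.3]{AS}, the vector $(u_m(0),u_m'(0))$ is proportional to $(\cos\vartheta_m,-\gamma_m\sin\vartheta_m)$, where
\[
\vartheta_m=\frac\pi2(\nu-m),\qquad
\gamma_m=2\,\frac{\Gamma(\frac{\nu+m}2+1)\,\Gamma(\frac{\nu-m}2+1)}{\Gamma(\frac{\nu+m+1}2)\,\Gamma(\frac{\nu-m+1}2)}=(1+o(1))\sqrt\lambda .
\]
As $\nu_{m+1}-\nu_m=O(M/\sqrt\lambda)$, we get $\vartheta_{m+1}-\vartheta_m=-\pi/2+o(1)$, uniformly in $m$. So each pair of consecutive integers of $[M,2M]$ meets both $\cM_0$ and $\cM_1$.
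\end{proof}

The next lemma shows that the coupling has the same size for all the modes we need, however strongly they concentrate at the equator.

\begin{Lem}\label{lem:overlap}
Let $M\le m\le2M$, $n\ge c_0\sqrt\lambda/2$ and $|\lambda_{\ell,n}-\lambda|\le\sqrt\lambda/2$. Put
\[
I=\langle\bar z^{\,n-m}W_{\ell,n},w_m\rangle=\int(\cos x)^{n-m}\,v_{\ell,n}\,u_m\,\chi\,dx .
\]
Then $|I|\le C\lambda^{-1/4}$. If in addition $|\lambda_{\ell,n}-\lambda|\le\lambda^{1/4}$ and $m\in\cM_i$ with $i\equiv\ell-n\pmod2$, then $|I|\ge c\lambda^{-1/4}$.
\end{Lem}

\begin{proof}
We have $m\le n/2$. By the Cauchy--Schwarz inequality, the region $|x|\ge a$ contributes $O(e^{-c\sqrt\lambda})$ to $I$. Let $\alpha$ be the amplitude of $v_{\ell,n}$. By \eqref{eq:ode2}, $\alpha n^{-1/2}\asymp\lambda^{-1/4}$. Put $s=\sqrt n\,x$, $\mathsf v(s)=v_{\ell,n}(x)/\alpha$ and $\mathsf u(s)=u_m(x)$. The region $|x|<a$ contributes $\alpha n^{-1/2}I'$, where
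\[
I'=\int_{|s|<a\sqrt n}\big(\cos(s/\sqrt n)\big)^{n-m}\,\mathsf v(s)\,\mathsf u(s)\,ds .
\]
By \eqref{eq:ode2} and the inequality $\cos x\le e^{-x^2/2}$, the integrand is dominated by $C(1+|s|)e^{-s^2/4}$. This proves the upper bound.

Suppose that the lower bound fails. Then $I'\to0$ along a sequence of admissible parameters with $\lambda\to\infty$. Put $\varkappa^2=(\lambda+\frac12)/n$. Locally uniformly in $s$, the power of the cosine tends to $e^{-s^2/2}$, and
\[
\mathsf u''+(\varkappa^2+o(1))\mathsf u=0,\qquad \mathsf v''+(\varkappa^2-s^2+o(1))\mathsf v=0 .
\]
The Cauchy data of $\mathsf u$ at $0$ have the form $(\cos\vartheta,\varkappa\sin\vartheta)$. Up to sign, those of $\mathsf v$ are $(1,0)$ if $i=0$, and $(0,(1+o(1))\varkappa)$ if $i=1$. After extraction, $i$ is constant and $\vartheta\to\vartheta_\infty$. The definition of $\cM_i$ gives $|\cos(\vartheta_\infty-i\pi/2)|\ge1/2$. After a further extraction, one of two cases occurs.

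\emph{First case: $\varkappa\to\infty$.} Variation of constants gives, locally uniformly,
\[
\mathsf u=\cos(\varkappa s-\vartheta_\infty)+o(1),\qquad \pm\mathsf v=\cos(\varkappa s-i\pi/2)+o(1).
\]
By domination and the Riemann--Lebesgue lemma, $|I'|\to\sqrt{\pi/2}\,|\cos(\vartheta_\infty-i\pi/2)|\ne0$.

\emph{Second case: $\varkappa$ is bounded.} By \eqref{eq:eig} we may assume that $k=\ell-n$ is constant. Then $\varkappa\to\varkappa_\infty=\sqrt{2k+1}$. The limit of $\pm\mathsf v$ is a nonzero solution of $\mathsf v''+(2k+1-s^2)\mathsf v=0$ with the parity of $k$. It is therefore a nonzero multiple of $\mathsf H_k(s)e^{-s^2/2}$, where $\mathsf H_k$ is the Hermite polynomial. So $\pm I'$ tends to a nonzero multiple of
\[
\int_\RR\mathsf H_k(s)e^{-s^2}\cos(\varkappa_\infty s-\vartheta_\infty)\,ds=\sqrt\pi\,\varkappa_\infty^k\,e^{-\varkappa_\infty^2/4}\cos(\vartheta_\infty-k\pi/2)\neq0 .
\]
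Both cases contradict $I'\to0$.
\end{proof}

\section{An almost sure estimate on spectral windows}\label{s:window}

We define the projectors
\[
\Pi=\Pi_\lambda=\sum_{|j-\lambda|\le L}\wt P_j,\qquad \Pi'=\sum_{|j-\lambda|\le L'}\wt P_j .
\]
They preserve real functions. This section proves the following estimate, which is the only place where randomness is used.

\begin{Prop}\label{prop:window}
Let $h$ be as in Theorem \ref{thm:main}. Almost surely, for all sufficiently large integers $\lambda$,
\begin{equation}\label{eq:window}
\|g\|\le\exp\big(\tfrac32\lambda^{1/200}\big)\,\|g\|_K\qquad\text{for all }g\in\Ran\Pi_\lambda .
\end{equation}
\end{Prop}

The proof rests on three deterministic lemmas, valid for every $h$ with $N_\rho(h)\le1/4$. Together they show that a vector of the window which is small on $K$ can be moved, on $K$, in many more directions than the window has dimensions.

Let $\Gamma$ and $\Gamma'$ be the boundaries of the squares with centre $\lambda$, sides parallel to the axes, and half-sides $L+\frac12$ and $L'+\frac12$. The projectors $\Pi$ and $\Pi'$ are the integrals of $R(\zeta)/(2\pi i)$ over these contours. On either contour, \eqref{eq:res} gives
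\begin{equation}\label{eq:contour}
\|R(\zeta)\|\le4,\qquad\oint\|R(\zeta)\|\,|d\zeta|\le C\log\lambda,\qquad\oint\|R(\zeta)\|^2|d\zeta|\le C .
\end{equation}
When $\wt H$ is perturbed in the direction of a bounded operator $Q$, the derivative of $\Pi$ is
\[
\dot\Pi[Q]=\frac1{2\pi i}\oint_\Gamma R(\zeta)QR(\zeta)\,d\zeta .
\]

\begin{Lem}\label{lem:proj}
We have $\operatorname{rank}\Pi\le CL^2$, $\operatorname{rank}\Pi'\le CLL'$ and $\|\Pi\|\le C$. Every $f\in\Ran\Pi$ satisfies
\begin{equation}\label{eq:quasi}
\|(H_0-\lambda)f\|\le CL\|f\|,\qquad\sum_n\|f^{(n)}\|\le CL\|f\| .
\end{equation}
If moreover $\Pi'Q\Pi=0$, then
\begin{equation}\label{eq:first}
\big\|(H_0-\lambda)\dot\Pi[Q]f+Qf\big\|\le C\,\frac{L\log^2\lambda}{L'}\,\|Q\Pi\|\,\|f\| .
\end{equation}
\end{Lem}

\begin{proof}
By \eqref{eq:div}, $d_j\le CL$ for $j\le2\lambda$, which bounds the ranks. Put $R_0=(\zeta-H_0)^{-1}$ and insert $R=R_0+R\wt VR_0$ in the contour integrals for $\Pi$ and $(\wt H-\lambda)\Pi$. The terms with $R_0$ alone have norms at most $1$ and $L$, by the spectral theorem. The other terms are $O(1)$ and $O(L)$, by \eqref{eq:contour} for $R$ and $R_0$. This proves $\|\Pi\|\le C$ and the first bound in \eqref{eq:quasi}. The second follows from the Cauchy--Schwarz inequality:
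\[
\sum_{\ell,n}|\langle f,W_{\ell,n}\rangle|\le CL\|f\|\Big(\sum_j\frac{d_j}{(L+|j-\lambda|)^2}\Big)^{1/2}\le CL\|f\| .
\]

For $\zeta\in\Gamma$, the resolvent identity gives
\[
R(\zeta)(1-\Pi')=\frac1{2\pi i}\oint_{\Gamma'}\frac{R(\zeta')}{\zeta'-\zeta}\,d\zeta' .
\]
This operator has norm at most $C\log\lambda/L'$. If $\Pi'Q\Pi=0$, then $RQR\,\Pi=R(1-\Pi')Q\Pi R$, and so
\begin{equation}\label{eq:dot}
\|\dot\Pi[Q]\Pi\|\le C\log^2\lambda\ \|Q\Pi\|/L' .
\end{equation}
Next, $[\wt H,RQR]=RQ-QR$, whence $[\wt H,\dot\Pi[Q]]=\Pi Q-Q\Pi$. Since $\Pi Qf=\Pi\Pi'Q\Pi f=0$, we obtain
\[
(H_0-\lambda)\dot\Pi[Q]f+Qf=\dot\Pi[Q](\wt H-\lambda)f-\wt V\dot\Pi[Q]f .
\]
The vector $(\wt H-\lambda)f$ lies in $\Ran\Pi$ and has norm at most $CL\|f\|$. So \eqref{eq:first} follows from \eqref{eq:dot}.
\end{proof}

Put $q_r=e^{-\rho r}\bar z^r$. On the component of frequency $n$,
\begin{equation}\label{eq:qr}
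\wt q_r\,g^{(n)}=e^{-\rho(r+|n-r|-|n|)}\,\bar z^r g^{(n)} .
\end{equation}
The exponential factor is at most $1$, and it equals $1$ when $n\ge r$. Thus, for transitions to lower nonnegative frequencies, the weight $J$ exactly compensates the factor $e^{-\rho r}$ in \eqref{eq:random}. This is why the upper bound in Theorem \ref{thm:main} matches Theorem \ref{thm:lower}.

\begin{Lem}\label{lem:matrix}
Let $f\in\Ran\Pi$ be real, with $\|f\|=1$ and $\|f\|_K\le1/\lambda$. There are an integer $n_0\in[c_0\sqrt\lambda,2\lambda]$ and a set $\cM\in\{\cM_0,\cM_1\}$ such that the matrix
\[
\mathsf B_{m',m}=\langle\wt q_{n_0-m}f,w_{m'}\rangle,\qquad m,m'\in\cM,
\]
has at least $cM/L^2$ singular values larger than $\sigma:=c\lambda^{-1/4}/L$.
\end{Lem}

\begin{proof}
Write $f=f_1+f_2$, where $f_1$ collects the spherical harmonics with $|\lambda_{\ell,n}-\lambda|\le\sqrt\lambda/2$. By \eqref{eq:quasi}, $\|f_2\|\le CL/\sqrt\lambda$. For these harmonics, $\lambda_{\ell+1,n}-\lambda_{\ell,n}=2(\ell+1)>\sqrt\lambda$. So $f_1$ contains at most one harmonic of each frequency $n$, and its terms are orthogonal on $K$.

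Since $\|f_1\|_K=o(1)$, Lemma \ref{lem:visible} shows that the terms of $f_1$ with $|n|\le c_0\sqrt\lambda$ have total norm $o(1)$. By \eqref{eq:quasi}, for a large constant $C_1$, the harmonics with $|\lambda_{\ell,n}-\lambda|>C_1L$ carry at most a quarter of $\|f\|^2$. There are $O(L^2)$ other harmonics. Hence some pair $(\ell_0,n_0)$ satisfies
\[
|\langle f,W_{\ell_0,n_0}\rangle|\ge c/L,\qquad|\lambda_{\ell_0,n_0}-\lambda|\le C_1L,\qquad|n_0|>c_0\sqrt\lambda .
\]
As $f$ is real, we may take $n_0>0$. By \eqref{eq:eig}, $n_0\le2\lambda$. We choose $\cM=\cM_i$ with $i\equiv\ell_0-n_0\pmod 2$.

By \eqref{eq:qr}, we have $\mathsf B_{m',m}=\langle\bar z^{\,n-m'}f^{(n)},w_{m'}\rangle$, where $n=n_0-m+m'\ge c_0\sqrt\lambda/2$. Lemmas \ref{lem:channels} and \ref{lem:overlap} give
\[
|\mathsf B_{m',m}|\le C\lambda^{-1/4}\|f_1^{(n)}\|+C\|f_2^{(n)}\|,\qquad
|\mathsf B_{m,m}|\ge\frac{c\lambda^{-1/4}}L-\frac{CL}{\sqrt\lambda}\ge2\sigma,
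\]
where the last inequality fixes the constant in $\sigma$. Summing the squares of the first bound, first in $m'$ and then in $m$, gives $\|\mathsf B\|_{\rm HS}^2\le CM\lambda^{-1/2}$. By the second bound, the sum of the singular values is at least $2\sigma|\cM|$. If $k$ of them exceed $\sigma$, then
\[
2\sigma|\cM|\le\sigma|\cM|+\sqrt k\,\|\mathsf B\|_{\rm HS}.
\]
Since $|\cM|\ge M/3$, this gives $k\ge cM/L^2$.
\end{proof}

We identify $\eta=(\eta_r)_{1\le r\le2\lambda}\in\CC^{2\lambda}$ with a vector of $\RR^{4\lambda}$, and define $\Theta(\eta)$ by the finite sum \eqref{eq:random}. By \eqref{eq:H},
\begin{equation}\label{eq:Vexp}
V_{h+\Theta(\eta)}=V_h+\cL_h\Theta(\eta)+(X\Theta(\eta))^2+(Y\Theta(\eta))^2 .
\end{equation}
For a real $f\in\Ran\Pi$, we consider the real linear map
\[
\mathcal T_f:\RR^{4\lambda}\to L^2(K;\RR),\qquad\mathcal T_f\eta=\Big(\dot\Pi\big[\wt{\cL_h\Theta(\eta)}\big]f\Big)\Big|_K .
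\]

\begin{Lem}\label{lem:rank}
If $f$ is as in Lemma \ref{lem:matrix}, then $\mathcal T_f$ has at least $L'$ singular values larger than $1/\lambda$.
\end{Lem}

\begin{proof}
Singular values do not change under complexification. The complex linear extension of $\Theta$ to $\CC^{4\lambda}$ sends the vector with entries $(1,i)$ in the $r$-th pair of coordinates to $q_r/r$. Take $n_0$ and $\cM$ from Lemma \ref{lem:matrix}. For $\beta\in\CC^\cM$, the function $\sum_m\beta_mq_{n_0-m}/(n_0-m)$ is then the image of a vector of norm $\sqrt2|\beta|$, which depends linearly on $\beta$. By \eqref{eq:zr}, the corresponding perturbation of $\wt H$ is
\[
Q_\beta=-\sum_m\beta_m\wt q_{n_0-m}+\wt B\,x_3\sum_m\beta_m\wt q_{n_0-m-1},
\]
where $B=2e^{-\rho}(iXh-Yh)$ satisfies $|B|_\rho\le1$.

The vectors $\wt q_rg^{(n)}$ are orthogonal for distinct $r$. So \eqref{eq:qr} and \eqref{eq:quasi} give, for $g\in\Ran\Pi$ and $j\in\{0,1\}$,
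\begin{equation}\label{eq:l1}
\Big\|(\cos x)^{-n_0/2}\sum_m\beta_m\wt q_{n_0-m-j}\,g\Big\|\le|\beta|\sum_n\|g^{(n)}\|\le CL|\beta|\,\|g\| .
\end{equation}
Here we used $n_0-m-1\ge n_0/2$. In particular $\|Q_\beta\Pi\|\le CL|\beta|$.

By Lemma \ref{lem:matrix}, $|\mathsf B\beta|\ge\sigma|\beta|$ on a subspace of dimension at least $cM/L^2\ge c\lambda^{0.41}$. The condition $\Pi'Q_\beta\Pi=0$ amounts to at most $CL^3L'\le C\lambda^{0.4}$ linear equations. Hence both properties hold on a subspace $\mathcal Z$ of dimension at least $L'$.

Let $\beta\in\mathcal Z$ with $|\beta|=1$. Put $\beta'=\mathsf B\beta/|\mathsf B\beta|$ and $w=\sum_m\beta'_mw_m$. The $w_m$ have distinct frequencies, so Lemma \ref{lem:channels} gives
\[
\|w\|\le C,\qquad\|(H_0-\lambda)w\|\le C\sqrt\lambda,\qquad\|x_3(\cos x)^{n_0/2}w\|\le Cn_0^{-3/4}\le C\lambda^{-3/8}.
\]
For the last bound, we used $|u_m|\le\sqrt2$ on $[-b,b]$ and the exponential smallness of $(\cos x)^{n_0/2}$ elsewhere.

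The first sum in $Q_\beta$ contributes $-|\mathsf B\beta|$ to $\langle Q_\beta f,w\rangle$. In the second, we move the factor $x_3(\cos x)^{n_0/2}$, which commutes with $\wt B$, onto $w$, and apply \eqref{eq:l1}. This yields
\[
|\langle Q_\beta f,w\rangle|\ge\sigma-CL\lambda^{-3/8}.
\]
Since $(H_0-\lambda)w$ vanishes outside $K$, estimate \eqref{eq:first} now gives
\[
C\sqrt\lambda\,\|\dot\Pi[Q_\beta]f\|_K\ge\big|\langle(H_0-\lambda)\dot\Pi[Q_\beta]f,w\rangle\big|\ge\sigma-CL\lambda^{-3/8}-\frac{CL^2\log^2\lambda}{L'} .
\]
We have $\sigma\asymp\lambda^{-0.27}$, and both errors are $O(\lambda^{-0.29})$. Thus $\|\dot\Pi[Q_\beta]f\|_K\ge c\lambda^{-0.77}$ on the unit sphere of $\mathcal Z$. The min-max principle for singular values concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:window}]
Put $\delta=\exp(-\lambda^{1/200})$. We show that, for large $\lambda$, \eqref{eq:window} fails with probability at most $\delta$. The Borel--Cantelli lemma then proves the proposition.

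We condition on $(\xi_r)_{r>2\lambda}$. For large $\lambda$ we have $\varepsilon_r\ge\delta$ for all $r\le2\lambda$. So the range of the remaining $4\lambda$ real coordinates can be partitioned into boxes whose sides have lengths in $[\delta,2\delta]$. It is enough to bound the conditional probability on each box.

Fix a box. Let $\Pi^\circ$, $\dot\Pi^\circ$ and $\mathcal T_f^\circ$ be the objects associated with its centre, and let $\eta$ be the displacement from the centre. Then $N_\rho(\Theta(\eta))\le10\lambda\delta$. By \eqref{eq:Vexp}, the resolvent identity and \eqref{eq:contour}, we have in operator norm
\begin{equation}\label{eq:Taylor}
\Pi-\Pi^\circ=\dot\Pi^\circ[Q(\eta)]+O(\lambda^2\delta^2)=O(\lambda\delta),
\end{equation}
where $Q(\eta)$ is the operator $\wt{\cL_h\Theta(\eta)}$, with $h$ taken at the centre.

Suppose that \eqref{eq:window} fails at some point of the box. Taking a real or imaginary part, we find a real unit vector $g\in\Ran\Pi$ with $\|g\|_K\le\delta^{3/2}$. The identity $\Pi-\Pi\Pi^\circ\Pi=\Pi(\Pi-\Pi^\circ)^2\Pi$ and \eqref{eq:Taylor} give
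\[
\Pi\Pi^\circ g=g+O(\lambda^2\delta^2),\qquad\|\Pi^\circ g\|=1+O(\lambda\delta).
\]
Fix a $\delta^{3/2}$-net $\mathcal N$ of the real unit sphere of $\Ran\Pi^\circ$, with at most $(3\delta^{-3/2})^{CL^2}$ points. It depends only on the box and on the conditioned variables. Let $f\in\mathcal N$ be within $\delta^{3/2}$ of $\Pi^\circ g/\|\Pi^\circ g\|$. Then $\|\Pi f\|_K\le C\delta^{3/2}$, and \eqref{eq:Taylor} gives
\begin{equation}\label{eq:ball}
\|f\|_K\le1/\lambda,\qquad\|f+\mathcal T_f^\circ\eta\|_K\le C\delta^{3/2}.
\end{equation}

We now fix $f\in\mathcal N$ with $\|f\|_K\le1/\lambda$, and bound the probability of \eqref{eq:ball}. Project onto the first $L'$ left singular vectors of $\mathcal T_f^\circ$. By Lemma \ref{lem:rank}, this gives a real $L'\times4\lambda$ matrix whose $L'$ singular values exceed $1/\lambda$. By the Cauchy--Binet formula, one of its maximal minors has modulus at least $\lambda^{-L'}(4\lambda)^{-L'/2}$.

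Freeze the coordinates of $\eta$ outside this minor. Then \eqref{eq:ball} confines the other $L'$ coordinates to a set of volume at most $(C\lambda^{3/2}\delta^{3/2})^{L'}$. Their joint density is at most $\delta^{-L'}$. So \eqref{eq:ball} has probability at most
\[
(C\lambda^{3/2}\delta^{1/2})^{L'}\le\delta^{L'/4}.
\]
Summing over $\mathcal N$ gives $(3\delta^{-3/2})^{CL^2}\delta^{L'/4}$. This is at most $\delta$ for large $\lambda$, because $L^2=o(L')$.
\end{proof}

\section{A weighted spectral inequality}\label{s:spectral}

The reflection $x_3\mapsto-x_3$ preserves $\cL$, $N_\rho$ and $\Theta(\xi)$. So Proposition \ref{prop:window} also holds for southern crowns. From now on we fix a realization of $h$ for which its conclusion holds for every northern or southern crown with rational bounding latitudes. This event has probability one. Constants may now depend on $h$, $\rho$ and $\omega$.

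For an integer $\Lambda\ge1$, we put $E_\Lambda=\bigoplus_{j\le\Lambda}\Ran P_j$. We also put $\theta=399/400$.

\begin{Prop}\label{prop:spectral}
Let $\omega$ be an open set that meets $\Omega_\rho$. There is $C>0$ such that
\begin{equation}\label{eq:spectral}
\|f\|_*\le Ce^{2\Lambda^\theta}\|f\|_\omega\qquad\text{for all }\Lambda\ge1\text{ and }f\in E_\Lambda .
\end{equation}
\end{Prop}

After shrinking $\omega$, we may assume that $\omega\subset K\Subset K'\Subset\Omega_{\rho'}$ for some $\rho'>\rho$. Here $K$ and $K'$ are crowns with rational bounding latitudes, which lie in one hemisphere and stay away from its pole.

We use the following known result. It is the interior H\"older stability of the Cauchy problem for a second order elliptic operator with smooth coefficients (\cite[Section 3]{LR}, \cite[Theorem 1.7]{ARRV}), combined with interior elliptic estimates. It applies because $\overline{K'}$ is connected and avoids the equator.

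\begin{Lem}\label{lem:Cauchy}
There are $C>0$ and $\gamma\in(0,1)$ such that every smooth solution of $(\partial_s^2+\cL-V)U=0$ in $(-3,3)\times K'$ with $U(0,\cdot)=0$ satisfies
\[
\sup_{1\le s\le2}\|\partial_sU(s)\|_K\le C\,\|U\|_{L^2((-3,3)\times K')}^{1-\gamma}\,\|\partial_sU(0)\|_\omega^\gamma .
\]
\end{Lem}

We also need unique continuation across the equator. Results of this kind are classical in dimension two \cite{Watanabe}, and we include a short proof.

\begin{Lem}\label{lem:UCP}
No eigenfunction of $H$ vanishes on a nonempty open set.
\end{Lem}

\begin{proof}
By elliptic unique continuation, such an eigenfunction $g$ would vanish on a hemisphere, say for $x\le0$. The smooth function $\psi=\sqrt{\cos x}\,g$ satisfies $|\mathcal P\psi|\le C|\psi|$ for $|x|\le1$, where $\mathcal P=\partial_x^2+\tan^2x\,\partial_y^2$.

Let $\phi=(2-x)^2/2$ and $\tau>0$. Then $e^{\tau\phi}\mathcal Pe^{-\tau\phi}=\mathcal P^++\mathcal P^-$, with $\mathcal P^+=\mathcal P+\tau^2\phi'^2$ and $\mathcal P^-=-2\tau\phi'\partial_x-\tau$. For smooth $u$ supported in $\{0\le x\le1\}$, integration by parts with respect to $dx\,dy$ gives
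\begin{align*}
\Re\int\mathcal P^+u\,\overline{\mathcal P^-u}&=\int\Big(2\tau|\partial_xu|^2+2\tau^3\phi'^2|u|^2-\tau\phi'(\tan^2x)'|\partial_yu|^2\Big)\\
&\ge2\tau^3\int|u|^2,
\end{align*}
because $\phi'\le-1$ there. Hence $\int|e^{\tau\phi}\mathcal Pe^{-\tau\phi}u|^2\ge4\tau^3\int|u|^2$.

Apply this to $u=e^{\tau\phi}\chi_1\psi$, where $\chi_1(x)$ is a cut-off equal to $1$ for $x\le1/2$ and to $0$ for $x\ge3/4$. The potential is absorbed for large $\tau$, and the commutator is supported in $\{x\ge1/2\}$. Since $\phi$ decreases, letting $\tau\to\infty$ gives $\psi=0$ for $x<1/2$. Elliptic unique continuation in the northern hemisphere gives $g=0$.
\end{proof}

For $p\ge0$ and $\kappa>0$, we use the entire function
\begin{equation}\label{eq:filter}
\begin{split}
\phi_{p,\kappa}(\zeta)&=e^{-\kappa^2(\sqrt\zeta-\sqrt p)^2}+e^{-\kappa^2(\sqrt\zeta+\sqrt p)^2}\\
&=\frac1{\kappa\sqrt\pi}\int_\RR e^{-s^2/(4\kappa^2)}\cos(s\sqrt p)\cos(s\sqrt\zeta)\,ds .
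\end{split}
\end{equation}

\begin{Lem}\label{lem:filter}
Let $\Lambda$ be large, and let $f\in E_\Lambda$ satisfy
\begin{equation}\label{eq:bad}
\max_j\|P_jf\|_*=1,\qquad\|f\|_\omega\le e^{-\Lambda^\theta}.
\end{equation}
Then $\|J\phi_{p,\kappa}(H)f\|_K\le\exp(-c\Lambda^{1/100})$ for all $p\ge0$ and all $\kappa>0$ with $\kappa^2\le2\Lambda^{49/50}$.
\end{Lem}

\begin{proof}
For $g\in E_\Lambda$, apply \eqref{eq:en3} with $t=\Lambda^{-1/2}$ to $g_0=e^{tH}g$, and bound $\|g_0\|_*$ by \eqref{eq:calc}. This gives
\[
\|g\|_{K'}\le e^{C\sqrt\Lambda}\|g\|_* .
\]
Put $U(s)=H^{-1/2}\sinh(s\sqrt H)f$ and $G(s)=\partial_sU(s)=\cosh(s\sqrt H)f$. By the last inequality and \eqref{eq:calc},
\[
\|U(s)\|_{K'}+\|G(s)\|_{K'}\le e^{C(1+|s|)\sqrt\Lambda}\qquad\text{for all }s\in\CC .
\]
Lemma \ref{lem:Cauchy} then gives $\log\|G(s)\|_K\le-c\Lambda^\theta$ for $s\in[1,2]$.

Let $S=\Lambda^{99/200}$. For $t>1$, let $\mathcal O_t$ be the filled ellipse with foci $1$ and $2$ whose semi-axes have sum $t/2$. The disc $\{|s|\le S\}$ lies in $\mathcal O_{8S}$. On $\mathcal O_{8S}$, the harmonic measure of $[1,2]$ in $\mathcal O_{16S}\setminus[1,2]$ is at least $\log2/\log(16S)$. Since $\log\|G\|_K$ is subharmonic, we obtain
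\[
\log\|G(s)\|_K\le-\frac{c\Lambda^\theta}{\log\Lambda}+CS\sqrt\Lambda\le-\sqrt\Lambda\qquad\text{for }|s|\le S .
\]
Here we used $S\sqrt\Lambda=\Lambda^{199/200}$ and $199/200<\theta$.

The operator $J$ acts as a contraction on $L^2(K)$, because $K$ is invariant under rotations about the axis. Evaluating $G$ on the imaginary axis, and using Lemma \ref{lem:cos} with \eqref{eq:div}, we find for real $s$
\[
\|J\cos(s\sqrt H)f\|_K\le
\begin{cases}
e^{-\sqrt\Lambda},&|s|\le S,\\
C\Lambda(1+s^2)^{C\Lambda^{1/200}},&|s|>S .
\end{cases}
\]
We insert this in \eqref{eq:filter}. For $|s|>S$ we have $s^2/(8\kappa^2)\ge(s/S)^2\Lambda^{1/100}/16$. So one factor $e^{-s^2/(8\kappa^2)}$ of the Gaussian reduces the second bound to $\exp(-c\Lambda^{1/100})$. The other factor has integral $C\kappa$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spectral}]
It suffices to show that, for large $\Lambda$, no $f\in E_\Lambda$ satisfies \eqref{eq:bad}. Indeed, this gives $\|f\|_*\le(\Lambda+1)e^{\Lambda^\theta}\|f\|_\omega$ for large $\Lambda$, and the spaces $E_\Lambda$ increase with $\Lambda$.

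Suppose that such functions $f$ exist for a sequence $\Lambda\to\infty$. Let $p\le\Lambda$ be an index with $\|P_pf\|_*=1$. After extraction, either $p\to\infty$ or $p$ is constant.

\emph{First case: $p\to\infty$.} Put $L=\lfloor p^{1/50}\rfloor$, $\kappa^2=p/L$ and $\phi=\phi_{p,\kappa}$. On $\Delta_j$ we can choose the square root so that $|\sqrt\zeta-\sqrt j|\le(1+j)^{-1/2}$. In particular $|\phi-1|\le1/2$ on $\Delta_p$ for large $p$. If $|j-p|>L$ and $p$ is large, then $|\sqrt j-\sqrt p|\ge10(1+j)^{-1/2}$. Hence
\begin{equation}\label{eq:tail}
\sup_{\Delta_j}|\phi|\le2\exp\Big(-\frac{\kappa^2}2(\sqrt j-\sqrt p)^2\Big)\le2e^{-|j-p|/18}.
\end{equation}
The last inequality uses $(\sqrt j-\sqrt p)^2\ge(j-p)^2/(9p)$ for $j\le4p$, and $(\sqrt j-\sqrt p)^2\ge j/4$ for $j>4p$.

Consider
\[
g=\sum_{|j-p|\le L}J\phi(H)P_jf\in\Ran\Pi_p .
\]
By \eqref{eq:calc} applied to $1/\phi$, we have $\|\wt P_pg\|=\|\phi(H)P_pf\|_*\ge1/4$. Thus $\|g\|\ge1/8$. On the other hand, Lemma \ref{lem:filter}, \eqref{eq:calc} and \eqref{eq:tail} give
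\[
\|g\|_K\le\exp(-c\Lambda^{1/100})+Ce^{-L/18}\le C\exp(-cp^{1/100}).
\]
This contradicts \eqref{eq:window} with $\lambda=p$.

\emph{Second case: $p$ is constant.} By a diagonal extraction, $P_jf\to f_j\in\Ran P_j$ for every $j$, with $\|f_j\|_*\le1$ and $f_p\ne0$. Fix $t>0$. We have $\phi_{0,\sqrt t}(\zeta)=2e^{-t\zeta}$ and $\|e^{-tH}P_jf\|_*\le2e^{-t(j-1/2)}$. So Lemma \ref{lem:filter} and dominated convergence give
\[
\sum_jJe^{-tH}f_j=0\quad\text{on }K,\qquad\text{for all }t>0 .
\]
Let $j_0$ be the first index with $f_{j_0}\ne0$. Let $g$ be the nonzero eigencomponent of $f_{j_0}$ with the lowest eigenvalue $e_0$, so that $e_0\le j_0+1/4$. Multiplying by $e^{te_0}$ and letting $t\to\infty$, we get $Jg=0$ on $K$. Since $J$ is injective on $L^2(K)$, this contradicts Lemma \ref{lem:UCP}.
\end{proof}

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:main}}\label{s:proof}

\subsection{Proof of the negative statement}

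\begin{proof}[Proof of Theorem \ref{thm:lower}]
Only Lemma \ref{lem:energy} is used here, so $h$ need not be small. Assume first that $0<\rho<\inf_\omega A$, and choose $\rho'>\rho$ with $\omega\subset\Omega_{\rho'}$. Let $g_n(t)=e^{-tH}W_{n,n}$. Recall that $W_{n,n}=c_nz^n$ with $|c_n|\asymp n^{1/4}$. Jensen's inequality for the spectral measure of $W_{n,n}$ gives
\begin{equation}\label{eq:Jensen}
\|g_n(\rho)\|\ge e^{-\rho\langle HW_{n,n},W_{n,n}\rangle}\ge ce^{-\rho n}.
\end{equation}
By \eqref{eq:en2}, for $0<t\le\rho$,
\[
e^{\rho n}\|g_n(t)\|_\omega\le C|c_n|\,\big\|(\cos x)^{(1-\rho/\rho')n}\big\|\le C .
\]
Next, Duhamel's formula reads
\[
g_n(t)=e^{-nt}W_{n,n}-\int_0^te^{-ns}e^{-(t-s)H}(VW_{n,n})\,ds .
\]
With \eqref{eq:Young} and \eqref{eq:en1}, it gives $e^{\rho n}\|g_n(t)\|_*\le e^{-nt}+C/n$. Applying \eqref{eq:en3} between the times $t/2$ and $t$, we see that $e^{\rho n}\|g_n(t)\|_\omega\to0$ for each $t\in(0,\rho]$. By dominated convergence,
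\[
e^{2\rho n}\int_0^\rho\|g_n(t)\|_\omega^2\,dt\longrightarrow0 .
\]
Together with \eqref{eq:Jensen}, this shows that \eqref{eq:obs} fails for $T=\rho$, and hence for all $T\le\rho$.

In general, we apply this with $\rho$ replaced by any positive $\rho_1<\min\{\rho,\inf_\omega A\}$. This is allowed because $N_{\rho_1}(h)\le N_\rho(h)$.
\end{proof}

\subsection{Proof of the positive statement}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The second assertion follows from the first and from Theorem \ref{thm:lower}. To prove the first, fix $h$ as in Section \ref{s:spectral}. We may shrink $\omega$ so that $\omega\subset\Omega_{\rho'}$ for some $\rho'>\rho$.

Let $g(t)=e^{-tH}g_0$ and $g^>(t)=\sum_{j>\Lambda}P_jg(t)$. For $0<t\le1$, summing \eqref{eq:calc} over $j>\Lambda$ gives $\|g^>(t)\|_*\le Ct^{-1}e^{-\Lambda t}\|g_0\|_*$. Applying \eqref{eq:en3} between $t/2$ and $t$, we deduce
\[
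\|g^>(t)\|_*+\|g^>(t)\|_\omega\le e^{C/t-\Lambda t/2}\|g_0\|_* .
\]
Let $0<\tau\le1$ and $t\in[\tau/2,\tau]$. We apply \eqref{eq:spectral} to $g(t)-g^>(t)$, use $\|g(\tau)\|_*\le C\|g(t)\|_*$, and average in $t$. This gives
\[
\|g(\tau)\|_*\le Ce^{2\Lambda^\theta}\Big(\frac1\tau\int_0^\tau\|g(t)\|_\omega\,dt+e^{C/\tau-\Lambda\tau/4}\|g_0\|_*\Big).
\]
Choose $\Lambda=\lceil\tau^{-800}\rceil$. Then $\Lambda^\theta\le\tau^{-798}+1$ and $\Lambda\tau\ge\tau^{-799}$. Put $\mathsf m(\tau)=\exp(-3\tau^{-798})$. There is $\tau_0>0$, independent of $g_0$, such that
\[
\mathsf m(\tau)\|g(\tau)\|_*-\mathsf m(\tau/2)\|g(0)\|_*\le\int_0^\tau\|g(t)\|_\omega\,dt\qquad\text{for }0<\tau\le\tau_0 .
\]
We apply this inequality on the intervals $[\tau_k,2\tau_k]$, where $\tau_k=2^{-k}\tau$ and $k\ge1$. The left-hand sides telescope, and $\mathsf m(\tau_k)\|g(2\tau_k)\|_*\to0$. Therefore
\[
\mathsf m(\tau/2)\,\|g(\tau)\|_*\le\int_0^\tau\|g(t)\|_\omega\,dt .
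\]

Finally, let $T>\rho$ and $\tau=\min\{\tau_0,T-\rho\}$. Since $H\ge0$, the second inequality in \eqref{eq:en1} gives
\[
\|g(T)\|\le\|g(\tau+\rho)\|\le C\|g(\tau)\|_*\le\frac C{\mathsf m(\tau/2)}\Big(\int_0^T\|g(t)\|_\omega^2\,dt\Big)^{1/2}.
\]
This is \eqref{eq:obs}, and the proof is complete.
\end{proof}

\end{document}
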